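# Koopman at a Fixed Word-Length: Minimax Rates for Recovering Linear Predictors from Dither-Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifted linear predictors of nonlinear control systems are commonly fitted by Extended Dynamic Mode Decomposition (EDMD). For analytic dictionaries, Ataei, Maity and Goswami showed that dither quantization with resolution $\epsilon$ acts on this fit, in the limit, as an $O(\epsilon^2)$ regularizer. They left its removal open. We determine how accurately the unquantized predictor can be recovered from $T$ quantized snapshots. The data are assumed to be bounded and independent of the dither, with Gram matrix bounded below by a small fixed constant. Errors are worst-case over systems and trajectories.

For every bounded, linearly independent, nonconstant dictionary and all large $T$, a corrected EDMD attains the minimax error up to constants independent of $T$ and $\epsilon$. At any fixed word-length, even one bit, this error tends to zero exactly when the dictionary is continuous. It is $O(T^{-1/2})$ exactly when the dictionary has square-integrable mixed derivatives. For Hölder dictionaries of non-integer order $s$ in $n$ state variables, we find the sharp worst-case order jointly in $T$ and $\epsilon$. It is $\epsilon/\sqrt T$ for $s>n+1$. For $s<n$ and long records, extra bits improve only a logarithmic factor.

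## I. Introduction

Data-driven control often starts from a linear model in a space of nonlinear features. Koopman operator theory motivates such models, EDMD computes them by least squares [2], and they can be used directly in model predictive control [3]. When the training data cross a digital channel, the features are evaluated at quantized states. The resulting error does not average out, because the regressors themselves are perturbed.

This effect was studied for autonomous systems in [4], [5], and for control systems by Ataei, Maity and Goswami [1], the work closest to ours. Their main result, [1, Theorem 1], assumes bounded observables with bounded gradients and a residual with a convergent Taylor series. It states that the quantized estimate converges almost surely to the solution of a regularized problem with parameters $\beta(\epsilon),\Gamma(\epsilon)=O(\epsilon^2)$. These parameters are infinite series that depend on the unquantized trajectory. The theorem therefore supplies no computable correction, and it gives no rate in $T$.

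In this paper, we remove the bias at a fixed word-length and show that the resulting error is of the best possible order. Throughout, the data are bounded, independent of the dither and uniformly exciting, and the dictionary is bounded and nondegenerate. The lower bounds are worst-case statements for large $T$ and a small excitation threshold.

Our contributions are the following. (i) We extend [1, Theorem 1] to bounded measurable dictionaries, with a closed-form regularizer and a finite-sample bound (Theorem 1). (ii) We show that a corrected EDMD is minimax optimal up to constants for each dictionary, uniformly in the word-length (Theorem 2). This is the main result. (iii) We characterize the dictionaries that permit consistent recovery and recovery at rate $T^{-1/2}$ (Theorem 3). (iv) We compute the sharp worst-case rate for non-integer Hölder smoothness (Theorem 4). For smooth dictionaries, the $O(\epsilon^2)$ large-data error and the $O(\epsilon)$ finite-data error of [1] are both replaced by the optimal $\epsilon/\sqrt T$.

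Section II reviews lifted predictors and dither, and Section III formulates the recovery problem. Section IV states the results, which Section V applies to common dictionaries. Section VI treats a single known system, and Section VII concludes. Longer proofs are in the Appendix.

*Notations:* We put $I=[-\frac12,\frac12]$, $\log_+=\max\{\log,0\}$ and $(g\otimes g')(x,x')=g(x)g'(x')$. Vectors carry the Euclidean norm and matrices the Frobenius norm. For $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, the class $C^s$ consists of functions on $\mathbb R^n$ with bounded derivatives up to order $k$, those of order $k$ being $\alpha$-Hölder. Constants in $\lesssim$ and $\asymp$ may depend on the dimensions, the dictionary, $s$ and the threshold $\lambda$ below, but not on $T$ or $\epsilon$.

## II. Background

### A. Lifted linear predictors via EDMD

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad m\ge1,\tag{1}$$
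and a dictionary $\varphi=[\varphi^1,\dots,\varphi^N]^\top$. Write $\xi_t=(x_t,u_t)$ and $\psi(x,u)=[\varphi(x)^\top,u^\top]^\top$. A *record* is a sequence $(\xi_0,\dots,\xi_{T-1},x_T)$ satisfying (1). EDMD with control [3] minimizes
$$\mathcal L(\mathcal G)=\frac1T\sum_{t=0}^{T-1}\|\varphi(x_{t+1})-\mathcal G\psi(\xi_t)\|^2 .$$
Its solution is
$$G=[A,B]=CM^{-1},\qquad C=\frac1T\sum_t\varphi(x_{t+1})\psi(\xi_t)^\top,\qquad M=\frac1T\sum_t\psi(\xi_t)\psi(\xi_t)^\top.\tag{2}$$
For any $C'$ and any invertible $M'$,
$$C'M'^{-1}-CM^{-1}=\big[(C'-C)-CM^{-1}(M'-M)\big]M'^{-1}.\tag{3}$$

### B. Dither quantization

Let $\mathcal Q$ be the mid-point uniform quantizer with range $(-1,1)$, word-length $b\ge1$ and resolution $\epsilon=2^{1-b}$. A number $x\in I$ is decoded as $\tilde x=\mathcal Q(x+w)-w$, where the dither $w$ is uniform on $\epsilon I$. No saturation occurs, and $\tilde x-x$ is uniform on $\epsilon I$ for every $x$ [6]. Each coordinate at each time receives an independent dither.

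Almost surely, $\mathcal Q(x+w)$ is the quantization level nearest to $\tilde x$. Hence $\tilde x$ determines both the transmitted word and the dither, and nothing is lost by using only decoded values.

In any dimension $d$, with $e$ uniform on $\epsilon I^d$, we write
$$Ph(x)=\mathbb E\,h(x+e).\tag{4}$$

## III. Problem Statement

**Assumption 1.** The record satisfies $x_t\in I^n$ and $u_t\in I^m$. It is deterministic, and in particular does not depend on the dither.

Bounded data can be scaled into these cubes. Random records that are independent of the dither are covered by conditioning.

**Assumption 2.** The functions $\varphi^i$ are bounded and Borel measurable. On $I^n$ they are linearly independent and not all constant.

We observe the decoded values $\tilde x_t,\tilde u_t$ and wish to recover the matrix $G$ of (2). Fix $\lambda>0$, and call a record *admissible* if it satisfies Assumption 1 and $M\succeq\lambda\,\mathrm{Id}$. The minimax error is
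$$R(T,\epsilon)=\inf_{\hat G}\ \sup\ \big(\mathbb E\|\hat G-G\|^2\big)^{1/2}.\tag{5}$$
The infimum runs over all estimators, and the supremum over all admissible records of all systems (1). As in [1], no regularity is imposed on $f$.

**Remark 1.** Bias corrections are known for DMD [7], for noise added to the observables [8], [9], and for regression that is linear in the quantized variables [11], [12]. Consistency under general noise is proved in [10] when the system belongs to the model class. Here the noise passes through an arbitrary dictionary, whose span need not be invariant. We know of no earlier determination of (5).

## IV. Linear Predictor Recovery from Quantized Data

### A. Large Data Regime: The Exact Regularizer

Let $\tilde G$ be the estimate of [1], obtained by running EDMD on the decoded data. Define
$$C_\epsilon=\frac1T\sum_tP\varphi(x_{t+1})\,P\psi(\xi_t)^\top,\qquad M_\epsilon=\frac1T\sum_tP(\psi\psi^\top)(\xi_t),$$
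$$\varpi=\epsilon+\sup\{\|\varphi(x+y)-\varphi(x)\|:x\in I^n,\ y\in\epsilon I^n\}.$$

**Theorem 1 (Regularization without smoothness).** *Let Assumption 1 hold, let $\varphi$ be bounded and Borel measurable, and let $M_\epsilon\succeq\lambda\,\mathrm{Id}$. Then $G_\epsilon=C_\epsilon M_\epsilon^{-1}$ is the unique minimizer of*
$$\mathcal L(\mathcal G)+\operatorname{tr}(\mathcal G\beta)+\operatorname{tr}(\mathcal G^\top\mathcal G\,\Gamma),\qquad \beta=2(C-C_\epsilon)^\top,\quad\Gamma=M_\epsilon-M.\tag{6}$$
*There are $c,c'>0$, independent of $T$ and $\epsilon$, such that whenever $\varpi\sqrt{\tau/T}\le c$,*
$$\mathbb P\big(\|\tilde G-G_\epsilon\|>c'\varpi\sqrt{\tau/T}\big)\le8(N+m)^2e^{-\tau}.$$
*If $\varphi\in C^s$, then $\|\beta\|+\|\Gamma\|\lesssim\epsilon^{\min(s,2)}$.*

*Proof.* Up to a constant, (6) equals $\operatorname{tr}(\mathcal GM_\epsilon\mathcal G^\top)-2\operatorname{tr}(\mathcal GC_\epsilon^\top)$. This gives the first claim.

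Let $\tilde C,\tilde M$ be the matrices (2) of the decoded data. Their means are $C_\epsilon,M_\epsilon$. Each entry is an average of $T$ terms, each within $O(\varpi)$ of its unquantized value. The terms with even $t$ are independent, and so are those with odd $t$. Hoeffding's inequality and a union bound give
$$\|\tilde C-C_\epsilon\|+\|\tilde M-M_\epsilon\|\lesssim\varpi\sqrt{\tau/T}$$
outside an event of the stated probability. For small $c$ this implies $\tilde M\succeq\frac\lambda2\mathrm{Id}$, and (3) applies.

Finally, $\mathbb Ee=0$ and a Taylor expansion of order at most one give $|Pg-g|\lesssim\epsilon^{\min(s,2)}$ for each entry $g$ of $\psi$ and $\psi\psi^\top$. ∎

Suppose the hypotheses hold for all large $T$. Taking $\tau=2\log T$ and using the Borel–Cantelli lemma gives $\|\tilde G-G_\epsilon\|=O(\sqrt{\log T/T})$ almost surely. When the time averages converge, this yields the conclusion of [1, Theorem 1] for every $C^2$ dictionary.

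### B. Corrected Least-Square for Quantized Data

For a bounded function $g$ on $I^d$, call any $h\in L^2((1+\epsilon)I^d)$ a *surrogate* of $g$. Put
$$\operatorname{bias}(h)=\sup_{x\in I^d}|Ph(x)-g(x)|,\qquad\operatorname{sd}(h)=\sup_{x\in I^d}\big(\operatorname{Var}h(x+e)\big)^{1/2},$$
$$\rho_T(g)=\inf_h\big\{\operatorname{bias}(h)+T^{-1/2}\operatorname{sd}(h)\big\}.\tag{7}$$
This convex problem involves neither the data nor the system. The quantity that governs recovery is
$$\rho(T,\epsilon)=\max_{i,j}\max\big\{\rho_T(\varphi^i),\ \rho_T(\varphi^i\varphi^j),\ \rho_T(\varphi^i\otimes\varphi^j)\big\}.\tag{8}$$

Choose surrogates $h_i$, $H_{ij}=H_{ji}$ and $H^+_{ij}$ of these three families, each with objective at most $2\rho(T,\epsilon)$ in (7). Define
$$\hat C=\frac1T\sum_t\big[H^+(\tilde x_{t+1},\tilde x_t),\ \ h(\tilde x_{t+1})\tilde u_t^\top\big],$$
$$\hat M=\frac1T\sum_t\begin{bmatrix}H(\tilde x_t)&h(\tilde x_t)\tilde u_t^\top\\ \tilde u_th(\tilde x_t)^\top&\tilde u_t\tilde u_t^\top-\frac{\epsilon^2}{12}\mathrm{Id}\end{bmatrix},\qquad\hat G=\hat C\,[\hat M]_\lambda^{-1}.\tag{9}$$
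Here $[\cdot]_\lambda$ raises all eigenvalues below $\lambda$ to $\lambda$.

**Theorem 2 (Optimal recovery for every dictionary).** *Let Assumption 2 hold.*

*(a) For all $T,b\ge1$ and every admissible record, the estimator (9) satisfies $(\mathbb E\|\hat G-G\|^2)^{1/2}\lesssim\rho(T,\epsilon)$.*

*(b) There are $\lambda_0>0$ and $T_0$, depending only on $\varphi$ and $m$, such that for $\lambda<\lambda_0$, all $T\ge T_0$ and all $b\ge1$,*
$$R(T,\epsilon)\asymp\rho(T,\epsilon).$$
*The lower bound remains true if (5) is restricted to $C^\infty$ maps $f$.*

*Proof.* See Appendix B. ∎

Some restriction on $\lambda$ is needed, since no record is admissible when $\lambda$ is large.

**Remark 2.** Replacing the terms of an estimating equation by unbiased surrogates is the corrected-score method of Stefanski [13] and Nakamura [14]. The link between minimax risk and a bias–variance program is due to Polyanskiy and Wu [16], following Donoho and Liu [15]. The variance in [16] includes the fluctuation of the hidden points, so their program does not fall below order $T^{-1/2}$. We need a variant with conditional variances (Lemma 2), because our error can be as small as $\epsilon/\sqrt T$. The step specific to EDMD is to show that recovering the ratio $CM^{-1}$ is as hard as recovering each moment in (8).

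### C. Fixed Word-Length

Let $H^1_{\rm mix}(\mathbb R^n)$ be the space of continuous functions $v$ whose weak derivatives $\partial^av$, $a\in\{0,1\}^n$, lie in $L^2$. Let $H^1_{\rm mix}(I^n)$ consist of their restrictions to $I^n$. For compactly supported $v\in H^1_{\rm mix}(\mathbb R^n)$, define the locally finite sum
$$Dv(y)=\epsilon^n\sum_{k\in\mathbb N_0^n}(\partial_1\cdots\partial_nv)\big(y-\epsilon k-\tfrac\epsilon2\mathbf 1\big).\tag{10}$$
Applying $P$ turns each derivative into a difference quotient, and the sum telescopes in each coordinate. Thus $PDv=v$. Formula (10) is the classical inversion of uniform convolution [17], [18].

**Theorem 3 (Exact criteria).** *Let Assumption 2 hold and $\lambda<\lambda_0$. Fix any $b\ge1$ and let $T\to\infty$.*

*(a) $R(T,\epsilon)\to0$ if and only if the restriction of $\varphi$ to $I^n$ is continuous.*

*(b) $R(T,\epsilon)=O(T^{-1/2})$ if and only if every $\varphi^i$ lies in $H^1_{\rm mix}(I^n)$.*

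*In case (b), take compactly supported extensions $v_i\in H^1_{\rm mix}(\mathbb R^n)$ of the $\varphi^i$. The rate is attained by (9) with $h_i=Dv_i$, $H_{ij}=D(v_iv_j)$ and $H^+_{ij}=h_i\otimes h_j$. Moreover, $\hat G-G\to0$ almost surely along any trajectory that is admissible for all large $T$.*

*Proof.* See Appendix C. ∎

The criterion in (b) is a range condition, of the kind familiar from van der Vaart's theory of differentiable functionals [19].

### D. Finite Data Regime: Sharp Rates

Put $\ell=1+\log_+(T\epsilon^{4n})$ and
$$r_s(T,\epsilon)=\frac\epsilon{\sqrt T}+\begin{cases}\min\{\epsilon^s,\ T^{-s/(2n)}\}\ \ell^{\,1-s/(2n)},&s<n,\\[2pt]\min\{\epsilon^s,\ \epsilon^{s-n}T^{-1/2}\},&s>n.\end{cases}\tag{11}$$
For non-integer $s>0$, the following lacunary series belongs to $C^s$:
$$g_s=\sum_{k\ge0}2^{-ks}c_k,\qquad c_k(x)=\prod_{i=1}^n\cos(2\pi2^kx^i).$$

**Theorem 4 (Hölder dictionaries).** *Let $s>0$ be a non-integer. Every dictionary $\varphi\in C^s$ satisfying Assumption 2 has $R(T,\epsilon)\lesssim r_s(T,\epsilon)$ for all $T,b\ge1$. For the single dictionary $\varphi=[x^1,\dots,x^n,g_s]^\top$ and $\lambda<\lambda_0$,*
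$$R(T,\epsilon)\asymp r_s(T,\epsilon)\qquad\text{for all }T\ge T_0,\ b\ge1.$$

*Proof.* See Appendix D. ∎

**Remark 3.** If $s>n+1$, then $r_s\asymp\epsilon/\sqrt T$, and each additional bit halves the rate. If $s<n$ and $T\ge\epsilon^{-2n}$, the word-length enters only through $\ell$. In the worst case, $b$ bits are then no better than one bit, up to a logarithm. The cause is that the dither hides oscillations of period $\epsilon$ everywhere except near the corners of the state cube (Lemma 3). The corresponding zeros of the noise characteristic function are known to affect density deconvolution [20], [21].

**Remark 4.** The exponent in Theorem 1 is sharp for non-integer $s<2$. Take the dictionary of Theorem 4, small $\epsilon$ and $T=\epsilon^{-2n}$, so that $R\gtrsim\epsilon^s$. By (3), the estimator $\tilde C[\tilde M]_{\lambda/2}^{-1}$ is within $O(\varpi/\sqrt T)=o(\epsilon^s)$ of $G_\epsilon$ in root mean square. Hence some admissible record has $\|\beta\|+\|\Gamma\|\gtrsim\|G_\epsilon-G\|\gtrsim\epsilon^s$.

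## V. Case Studies: Common Dictionaries

In this section, Assumption 2 holds, $\lambda<\lambda_0$ and $T\ge T_0$.

### A. Polynomial and other smooth dictionaries

Theorems 2 and 4 and Lemma 1 give $R\asymp\epsilon/\sqrt T$ for every smooth dictionary. This includes the quadratic dictionary used for the Korteweg–de Vries equation in [1]. For polynomials, unbiased surrogates are Sheppard's corrections, applied in each coordinate:
$$x^2\mapsto\tilde x^2-\tfrac{\epsilon^2}{12},\qquad x^3\mapsto\tilde x^3-\tfrac{\epsilon^2}4\tilde x,\qquad x^4\mapsto\tilde x^4-\tfrac{\epsilon^2}2\tilde x^2+\tfrac{7\epsilon^4}{240}.$$

### B. Thin plate splines

The other three examples in [1] have $n=2$. They use the state together with splines $r^2\log r$, where $r$ is the distance to a center. These splines are not analytic at their centers.

Place a center at the origin. Near it, derivatives of order at most two are $O(1+|\log r|)$, and those of order three are $O(1/r)$. For $n\ge2$, the derivative $\partial_1\cdots\partial_n(r^2\log r)$ is a nonzero multiple of $r^{2-2n}\prod_ix^i$. This is locally square integrable exactly when $n\le3$.

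By Theorem 3, such a dictionary with a center in the interior of $I^n$ permits recovery at rate $T^{-1/2}$ **if and only if $n\le3$**.

### C. Rectified linear units and indicators

Suppose the hyperplane $a^\top x=c$ meets the interior of $I^n$. If $a$ has two nonzero entries, a mixed second derivative of $\max\{a^\top x-c,0\}$ is a nonzero singular measure. A continuous dictionary containing this unit permits consistent recovery, but not at rate $T^{-1/2}$. A dictionary containing a nonconstant indicator permits no uniformly consistent recovery at a fixed word-length.

## VI. Special Case: One Known System with Restarts

The maps used in the lower bound of Theorem 2 obey no common derivative bound. When restarts are allowed, one fixed system suffices for most of our conclusions.

Let the data be $T$ snapshots $(x_t,u_t,x_t^+)$, where $\xi_t\in I^{n+m}$ is arbitrary and $x_t^+=f(x_t,u_t)$. All entries are dithered independently, and $x_t^+$ replaces $x_{t+1}$ in (2) and (9). Let $R_f(T,\epsilon)$ be the minimax error over such data with $M\succeq\lambda\,\mathrm{Id}$, when the estimator knows $f$.

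**Theorem 5 (Known system).** *Under Assumption 2, there is a $C^\infty$ map $f:I^{n+m}\to I^n$, depending only on $\varphi$ and $m$, such that for sufficiently small $\lambda$, all sufficiently large $T$ and all $b\ge1$,*
$$\max_{i,j}\max\{\rho_T(\varphi^i),\rho_T(\varphi^i\varphi^j)\}\lesssim R_f(T,\epsilon)\lesssim\rho(T,\epsilon).$$
*Consequently, both equivalences in Theorem 3 hold for $R_f$. The bounds of Theorem 4 also hold, with $\ell$ replaced by $1$ in the lower bound.*

*Proof.* See Appendix E. ∎

## VII. Conclusions

For bounded, uniformly exciting data that do not depend on the dither, the regularization found in [1] can be removed at any word-length exactly when the dictionary is continuous. The best worst-case error is given, up to constants, by convex programs that involve only the dictionary, $T$ and $\epsilon$.

Our results do not cover inputs computed from the quantized states. They also do not exclude faster rates along a single trajectory when bounds on the derivatives of $f$ are known.

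## Appendix

### A. Three results on surrogates

**Lemma 1.** *If $g$ is bounded and nonconstant on $I^d$, then $\rho_T(g)\ge c_g\epsilon/\sqrt T$ for some $c_g>0$.*

*Proof.* The function $g$ changes by some $\delta>0$ between the endpoints of a segment parallel to an axis. Divide the segment into $2/\epsilon$ equal parts. The endpoints $y,y'$ of one part satisfy $|g(y)-g(y')|\ge\delta\epsilon/2$.

The cubes $y+\epsilon I^d$ and $y'+\epsilon I^d$ share at least half their volume. By Cauchy–Schwarz, the mean of a surrogate $h$ on their intersection is within $\sqrt2\operatorname{sd}(h)$ of both $Ph(y)$ and $Ph(y')$. Hence $\delta\epsilon/2\le2\operatorname{bias}(h)+2\sqrt2\operatorname{sd}(h)$. Divide by $\sqrt T$. ∎

**Lemma 2.** *Let $g$ be bounded on $I^d$, and let $\tilde z_t=z_t+e_t$, $1\le t\le L$, with independent $e_t$ uniform on $\epsilon I^d$. Suppose a possibly randomized estimator $\hat S$ of $S=L^{-1}\sum_tg(z_t)$ has root-mean-square error at most $r>0$ for all $z_1,\dots,z_L\in I^d$. Then $\rho_L(g)\le5r$.*

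*Proof.* By Jensen's inequality we may assume that $\hat S$ is not randomized. Write $Z=\hat S-S$ and $V_h(x)=\operatorname{Var}h(x+e)$. Fix a finite set $F\subset I^d$.

*Step 1.* Let $\mu,\pi_0,\pi_1$ be probability measures on $F$. We use Hájek's projection to construct $h$ with
$$\int(Ph-g)\,d(\pi_1-\pi_0)\le4r,\qquad\int V_h\,d\mu\le2Lr^2.\tag{12}$$

Draw the $z_t$ independently from $\mu_\theta=\frac12[\mu+(1-\theta)\pi_0+\theta\pi_1]$. The polynomial $\theta\mapsto\mathbb E_\theta Z$ is bounded in modulus by $r$ on $[0,1]$. So its derivative is at most $2r$ at some $\theta\in(0,1)$, which we now fix.

Let $h_t(y)$ be the mean of $\hat S$ when its $t$-th argument is frozen at $y$. It is square integrable on $F+\epsilon I^d$, and we set it to zero elsewhere. Put $h=\sum_th_t$. With $z_t$ frozen at $x\in F$, the mean of $Z$ is $Ph_t(x)-g(x)/L$ plus a constant. Differentiating the product measure therefore gives
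$$\frac d{d\theta}\mathbb E_\theta Z=\frac12\int(Ph-g)\,d(\pi_1-\pi_0).$$
This proves the first inequality in (12).

The variables $Y_t=h_t(\tilde z_t)-Ph_t(z_t)$ are independent, and $\mathbb E_\theta[Y_t\mid z_t]=0$. Also, $\mathbb E_\theta[Z\mid z_t,\tilde z_t]-Y_t$ is a function of $z_t$ alone. Hence $\mathbb E_\theta ZY_t=\mathbb E_\theta Y_t^2$, and Bessel's inequality gives
$$\sum_t\int V_{h_t}\,d\mu_\theta=\sum_t\mathbb E_\theta Y_t^2\le r^2.$$
Since $V_h\le L\sum_tV_{h_t}$ and $\mu\le2\mu_\theta$, the second inequality follows.

*Step 2.* We claim that some $h$ satisfies
$$\pm\big(Ph(x)-g(x)\big)-3r<0,\qquad V_h(x)-4Lr^2<0\qquad(x\in F).\tag{13}$$
If finitely many convex functions are never simultaneously negative, then a nontrivial nonnegative combination of them is nonnegative everywhere [23]. Suppose this happens for (13). Adding constants to $h$ shows that the two signs receive equal total weight. The combination thus has the form
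$$a\Big[\int(Ph-g)\,d(\pi_1-\pi_0)-6r\Big]+a'\Big[\int V_h\,d\mu-4Lr^2\Big],$$
with $a,a'\ge0$ not both zero. By (12) it takes a negative value, a contradiction.

*Step 3.* For each $x\in I^d$, the non-strict version of (13) defines a weakly closed convex subset of $L^2((1+\epsilon)I^d)$. These sets have the finite intersection property by Step 2. Finitely many cubes $x+\epsilon I^d$ cover $(1+\epsilon)I^d$, and the intersection of the corresponding sets is bounded, hence weakly compact. So all the sets have a common element $h$. It satisfies $\operatorname{bias}(h)\le3r$ and $\operatorname{sd}(h)\le2r\sqrt L$. ∎

**Lemma 3.** *Let $w$ be a finite linear combination of products $\prod_{i=1}^d\cos(2\pi A_ix^i)$, where each $A_i$ is a positive integer multiple of $1/\epsilon$. Let $W$ be obtained by replacing each factor with $\sin(2\pi A_ix^i)/(2\pi A_i)$. Then every surrogate $h$ of a bounded measurable $g$ satisfies*
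$$\Big|\int_{I^d}gw\Big|\le\|w\|_{L^1(I^d)}\operatorname{bias}(h)+2^d\|W\|_{L^2(I^d)}\operatorname{sd}(h).$$

*Proof.* First let $d=1$. The function $W$ is $\epsilon$-periodic and has mean zero. It vanishes at $\pm\frac12$, because $1/\epsilon$ is an integer. Integration by parts gives
$$\int_I(Ph)\,w=\frac1\epsilon\int_I\big[h(x-\tfrac\epsilon2)-h(x+\tfrac\epsilon2)\big]W(x)\,dx.$$
After a change of variables, the two terms cancel by periodicity except on the end intervals. What remains is
$$\mathbb E\big[\big(h(-\tfrac12+e)-h(\tfrac12+e)\big)\,W(e+\tfrac{1+\epsilon}2)\big].$$

Applying this in each coordinate and using linearity gives, for general $d$,
$$\int_{I^d}(Ph)\,w=\sum_{v\in\{\pm1/2\}^d}\pm\,\mathbb E\big[h(v+e)\,W(e+\tfrac{1+\epsilon}2\mathbf 1)\big].$$
The second factor has mean zero and root mean square $\|W\|_{L^2(I^d)}$. Each term is therefore at most $\|W\|_{L^2(I^d)}\operatorname{sd}(h)$ in modulus. Replacing $Ph$ by $g$ costs at most $\|w\|_{L^1}\operatorname{bias}(h)$. ∎

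### B. Proof of Theorem 2

*Upper bound.* Taking $h=0$ in (7) shows that $\rho\lesssim1$, so the chosen surrogates have bounded means. Each entry of $\hat C$ and $\hat M$ is an average of $T$ terms. Since state and input errors are independent, each term has bias $O(\rho)$ and standard deviation $O(\sqrt T\rho+\epsilon)$. For example,
$$\operatorname{Var}\big(h_i(\tilde x)\tilde u^j\big)=\operatorname{Var}\big(h_i(\tilde x)\big)\,\mathbb E(\tilde u^j)^2+\big(Ph_i(x)\big)^2\epsilon^2/12 .$$
Terms at least two steps apart are independent. So $\hat C-C$ and $\hat M-M$ have root mean square $O(\rho+\epsilon/\sqrt T)$, which is $O(\rho)$ by Lemma 1.

The map $[\cdot]_\lambda$ is the Frobenius projection onto a convex set containing $M$, so it does not increase the distance to $M$. Since $\|G\|\lesssim1$, identity (3) proves (a).

*Lower bound.* Let $\check G$ have root-mean-square error at most $r$ on all admissible records of $C^\infty$ systems. We show that $\rho\lesssim r$.

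*Step 1: arbitrary sequences.* The error bound extends to every sequence in the cubes with $M\succ\lambda\,\mathrm{Id}$, whether or not it satisfies (1). To see this, first project $\check G$ onto a ball containing all possible values of $G$. Next, perturb the inputs slightly so that they are pairwise distinct. The perturbed sequence is a record of
$$f(x,u)=\sum_t\zeta_t(u)\,x_{t+1},$$
where the $\zeta_t$ are smooth $[0,1]$-valued bumps with disjoint supports and $\zeta_t(u_t)=1$. As the perturbation vanishes, $M$ and $G$ converge, and the law of the data converges in total variation. The bound passes to the limit.

*Step 2: a family of sequences.* By Assumption 2, the values of $\psi$ span $\mathbb R^{N+m}$. Choose state–input pairs $o=(x_o,u_o)$ and $a=(x_a,u_a)$ with $\delta=\varphi(x_a)-\varphi(x_o)\ne0$. Choose $q_1,\dots,q_K$ such that the vectors $\psi(q_k)-\psi(o)$ form a basis of
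$$\mathcal V=\operatorname{span}\{\psi(q)-\psi(o):q\in I^{n+m}\}.$$
Set $T_0=4K+3$ and $L=\lfloor T/T_0\rfloor\ge T/(2T_0)$, and let $u_*=(\frac12,0,\dots,0)$.

Given unknown points $z_t,z_t'\in I^n$, $1\le t\le L$, form sequence $0$ by concatenating:

- the $L$ words $\big(o,(z_t,u_*),(z'_t,u_*)\big)$;
- $L$ copies of the word $(o,a,o,q_k)$, for each $k$;
- copies of $o$ up to length $T$, followed by the final state $x_o$.

For $1\le k\le K$, form sequence $k$ by replacing the $L$ copies of $(o,a,o,q_k)$ with $(o,o,q_k,a)$.

All these sequences have the same $M$. The vectors $\psi(o),\psi(q_1),\dots,\psi(q_K)$ span $\mathbb R^{N+m}$, and each occurs at least $L$ times. Hence $M\succeq\lambda_0\mathrm{Id}$ for a fixed $\lambda_0>0$.

Every word is followed by the state $x_o$. The replacement therefore exchanges the transitions $o\to a$ and $q_k\to o$ for $o\to o$ and $q_k\to a$. Writing $C_k,G_k$ for the matrices of sequence $k$, we obtain
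$$G_k-G_0=\frac LT\,\delta\,\big(\psi(q_k)-\psi(o)\big)^\top M^{-1}.\tag{14}$$

*Step 3: $(M,C_0)$ is a Lipschitz function of $(G_0,\dots,G_K)$.* Compare two choices of the unknown points, marking the matrices of the second by primes. Put $\eta=\max_k\|G_k-G'_k\|$ and $\Delta=M^{-1}-M'^{-1}$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. By (14), $\|\Pi\Delta\|\lesssim\eta$. If $\mathcal V$ is the whole space, then $\|\Delta\|\lesssim\eta$.

Otherwise $\mathcal V=c^\perp$ for a vector $c$ with $c^\top\psi\equiv1$. Since $\Delta$ is symmetric, $\Delta=\kappa cc^\top+E$ with $\kappa\in\mathbb R$ and $\|E\|\le2\|\Pi\Delta\|$. Now $M'-M=M\Delta M'$ and $c^\top Mc=c^\top M'c=1$, so
$$0=\kappa+c^\top MEM'c .$$
Again $\|\Delta\|\lesssim\eta$.

In both cases $\|M-M'\|\lesssim\eta$, and $C_0=G_0M$ gives $\|C_0-C_0'\|\lesssim\eta$. By McShane's theorem, each entry of $(M,C_0)$ extends to a function of arbitrary matrix tuples with the same Lipschitz constant.

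*Step 4: simulation.* Given $\tilde z_t$ and $\tilde z'_t$, we can generate decoded data for each sequence, because all its other entries are known. Apply $\check G$ to each data set, and then apply the Lipschitz function of Step 3. This estimates $M$ and $C_0$ with root-mean-square error $O(r)$.

First take $z'_t=x_o$. Subtracting known terms from $M$ gives estimates of $L^{-1}\sum_t(\varphi^i\varphi^j)(z_t)$ with error $O(r)$. The state–input block does the same for $L^{-1}\sum_t\varphi^i(z_t)$, since $u_*\neq0$.

For general $z'_t$, the unknown part of the first $N$ columns of $C_0$ is
$$\frac1T\sum_t\big[\varphi(z_t)\varphi(x_o)^\top+\varphi(z'_t)\varphi(z_t)^\top+\varphi(x_o)\varphi(z'_t)^\top\big].$$
The first and third sums are estimated by the preceding paragraph, applied separately to $(z_t)$ and $(z'_t)$. Hence $L^{-1}\sum_t(\varphi^i\otimes\varphi^j)(z'_t,z_t)$ can also be estimated with error $O(r)$.

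Lemma 2 now gives $\rho_T(g)\le\rho_L(g)\lesssim r$ for every $g$ in (8). ∎

### C. Proof of Theorem 3

By Theorem 2, it suffices to study $\rho$.

(a) For $h\in L^2$, the function $Ph$ is continuous. If $\rho\to0$, each $\varphi^i$ is thus a uniform limit of continuous functions on $I^n$.

Conversely, $P$ is invertible on polynomials, since $P-\mathrm{Id}$ lowers the degree. Every polynomial therefore has an unbiased surrogate. The Weierstrass theorem then gives $\rho_T(g)\to0$ for every continuous $g$.

(b) Suppose $\rho_T(\varphi^i)=O(T^{-1/2})$. Then there are surrogates with bias tending to zero and bounded $\operatorname{sd}$. They are bounded in $L^2$, and a weak limit point $h$ satisfies $Ph=\varphi^i$ on $I^n$.

Extend $h$ by zero, and let $\omega(y)=\prod_i(1+y_i^2)$. The Fourier multiplier of $P$ is $\prod_i\operatorname{sinc}(\epsilon y_i/2)$, where $\operatorname{sinc}t=\sin t/t$. For fixed $\epsilon$ it is $O(\omega^{-1/2})$. Hence $Ph\in H^1_{\rm mix}(\mathbb R^n)$.

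For the converse, the convolution of $(1+y^2)^{-1}$ with itself is $2\pi/(4+y^2)$. So $\omega^{-1}*\omega^{-1}\lesssim\omega^{-1}$, and Cauchy–Schwarz gives
$$\omega\,|\hat v*\hat v'|^2\lesssim(\omega|\hat v|^2)*(\omega|\hat v'|^2).$$
Thus $H^1_{\rm mix}(\mathbb R^n)$ is closed under products. In particular, compactly supported extensions $v_i$ exist. The stated surrogates are square integrable, unbiased and independent of $T$. The upper-bound argument of Appendix B gives the rate $O(T^{-1/2})$.

With these surrogates, the entries of $\hat C-C$ and $\hat M-M$ are averages of centered terms of bounded variance. Kolmogorov's strong law, applied separately to even and odd $t$, shows that they tend to zero almost surely. Now use (3). ∎

### D. Proof of Theorem 4

Write $\epsilon=2^{-k_0}$ and $\tau=T\epsilon^{4n}$. When $\tau>1$, set
$$j=\Big\lceil\frac{\log_2(\tau\ell)}{2n}\Big\rceil,\qquad J=2k_0+j,\qquad\text{so that}\qquad j\asymp\ell,\quad2^{Jn}\asymp\sqrt{T\ell}.\tag{15}$$
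The logarithm will come from the functions $\varphi^i\otimes\varphi^j$. We treat them by hyperbolic-cross truncation and Riesz products, both standard tools of approximation theory [22].

**Upper bound.** Let $g\in C^s$. This covers both $\varphi^i$ and $\varphi^i\varphi^j$. Fix a smooth even function $\chi$ supported in $[-\pi,\pi]^n$ and equal to one near zero. Let $S_k$ have Fourier multiplier $\chi(2^{-k}y)$. Put $g_*=S_{k_0}g$ and $g_k=(S_k-S_{k-1})g$ for $k>k_0$. The Jackson and Bernstein inequalities give
$$g=g_*+\sum_{k>k_0}g_k,\qquad\|\partial^ag_k\|_\infty\lesssim2^{k(|a|-s)}\quad(|a|\le n+1).$$

Let $h_*$ be obtained from $g$ by the multiplier $\chi(\epsilon y)/\prod_i\operatorname{sinc}(\epsilon y_i/2)$. Then $Ph_*=g_*$. The convolution kernel is an $L^1$-normalized rescaling of a fixed Schwartz function. Hence $\|h_*\|_\infty\lesssim1$ and $\operatorname{sd}(h_*)\lesssim\epsilon^{\min(s,1)}$.

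For $k>k_0$, put $h_k=D(\zeta g_k)$, where $\zeta$ is a fixed smooth cutoff equal to one on $I^n$. Then $Ph_k=g_k$ on $I^n$. At each point, the sum (10) has $O(\epsilon^{-n})$ nonzero terms. With $\alpha_k=2^{k(n-s)}$, this gives
$$\|h_k\|_\infty\lesssim\alpha_k,\qquad\|\partial_1h_k\|_\infty\lesssim2^k\alpha_k,\qquad h_k=\partial_1F_k,\quad\|F_k\|_\infty\lesssim2^{-k}\alpha_k.\tag{16}$$
Here $F_k$ is defined by omitting $\partial_1$ in (10).

For $k_1\ge k_0$, the surrogate $h_*+\sum_{k_0<k\le k_1}h_k$ shows that
$$\rho_T(g)\lesssim2^{-k_1s}+T^{-1/2}\Big(\epsilon^{\min(s,1)}+\sum_{k_0<k\le k_1}\alpha_k\Big).\tag{17}$$

*Case $s>n$.* The better of $k_1=k_0$ and $k_1=\infty$ gives $\rho_T(g)\lesssim r_s$. Both surrogates are uniformly bounded. For a tensor product of uniformly bounded surrogates, the biases and the standard deviations add, up to constants. Hence $\rho_T(g\otimes g')\lesssim r_s$ for $g,g'\in C^s$.

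*Case $s<n$.* Take $k_1=k_0$ if $T\le\epsilon^{-2n}$. Otherwise take the least $k_1$ with $2^{k_1n}\ge\sqrt T$. Since $\epsilon^s/\sqrt T\le\min\{\epsilon^s,T^{-s/(2n)}\}$, (17) gives
$$\rho_T(g)\lesssim\epsilon/\sqrt T+\min\{\epsilon^s,T^{-s/(2n)}\}.$$
Multiplying the surrogates by the bounded functions $h_*$ and $h'_*$ gives the same bound for $g_*\otimes g'_*$, $g_*\otimes(g'-g'_*)$ and $(g-g_*)\otimes g'_*$. As $\rho_T$ is subadditive, it remains to treat
$$\sum_{k,l>k_0}g_k\otimes g'_l.\tag{18}$$

If $\tau\le1$, the zero surrogate has bias $O(\epsilon^{2s})$, and $\epsilon^{2s}\le\min\{\epsilon^s,T^{-s/(2n)}\}$.

If $\tau>1$, use the surrogate $\sum h_k\otimes h'_l$, summed over $k,l>k_0$ with $k+l\le J$. Fewer than $i$ pairs satisfy $k+l=2k_0+i$. The bias is therefore at most a constant times
$$\sum_{i>j}i\,2^{-(2k_0+i)s}\lesssim\ell\,2^{-Js}.$$

For the variance, integrate by parts on $x+\epsilon I^n$ and use (16). For $k_0<k\le k'$,
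$$|P(h_kh_{k'})(x)|\le\big(2\epsilon^{-1}\|h_k\|_\infty+\|\partial_1h_k\|_\infty\big)\|F_{k'}\|_\infty\lesssim2^{k-k'}\alpha_k\alpha_{k'}.$$
So the sum over the diagonal $k+l=2k_0+i$ has second moment $O(i\,\alpha_{2k_0+i}^2)$. Summing the square roots over $i\le j$ gives $\operatorname{sd}\lesssim\sqrt\ell\,2^{J(n-s)}$.

By (15), the value of $\rho_T$ on (18) is at most a constant times
$$\ell\,2^{-Js}\asymp T^{-s/(2n)}\ell^{\,1-s/(2n)}.$$
Thus $\rho\lesssim r_s$ in all cases, and Theorem 2(a) applies.

**Lower bound.** By Theorem 2(b), it suffices to show $\rho\gtrsim r_s$. Lemma 1 gives the term $\epsilon/\sqrt T$.

For $k\ge k_0$, Lemma 3 with $g=g_s$ and $w=c_k$ gives
$$2^{-n}2^{-ks}\le\operatorname{bias}(h)+2^{-kn}\operatorname{sd}(h).$$
Hence
$$\rho_T(g_s)\ge2^{-n}2^{-ks}\min\{1,\,2^{kn}/\sqrt T\}.$$
Take $k=k_0$ if $s>n$ or $T\le\epsilon^{-2n}$. Otherwise take the least $k$ with $2^{kn}\ge\sqrt T$. This proves the bound with $\ell$ replaced by $1$.

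It remains to treat $s<n$ and $\tau>1$. Let $\Lambda=\{k_0,k_0+2,k_0+4,\dots\}\cap[k_0,k_0+j]$, so that $|\Lambda|\asymp\ell$. For $S\subset\Lambda$ write $w_S(y)=\prod_{k\in S}\cos(2\pi2^ky)$ and $J-S=\{J-k:k\in S\}$. Define
$$w(x,x')=\prod_{k\in\Lambda}\big(1+c_k(x)c_{J-k}(x')\big)-1=\sum_{\emptyset\ne S\subset\Lambda}\ \prod_{i=1}^nw_S(x^i)\,w_{J-S}(x'^i).$$

For nonempty $S$, the function $w_S$ is the average of $\cos(2\pi Ay)$ over the frequencies
$$A=2^{\max S}+\sum_{k\in S,\ k<\max S}\pm2^k.$$
Each $A$ is a multiple of $1/\epsilon$ and is at least $\frac23\,2^{\max S}$. It determines $S$, because base-four expansions with digits $0,\pm1$ are unique. The same holds for $J-S$, whose elements are also at least $k_0$. So Lemma 3 applies with $d=2n$, and we need three estimates.

First, $1+w$ is nonnegative with integral one. Hence $\|w\|_{L^1}\le2$.

Second, all cosine coefficients of $g_s\otimes g_s$ and of $w$ are nonnegative. Keeping only the singletons $S$ gives
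$$\int(g_s\otimes g_s)\,w\ge4^{-n}|\Lambda|\,2^{-Js}.$$

Third, the odd primitive of $w_S$ is bounded by $2^{-\max S}$, and the primitives for different $S$ are orthogonal. At most $|\Lambda|2^i$ sets satisfy $\max S-\min S=2i$. Therefore
$$\|W\|_{L^2}^2\le\sum_{S\neq\emptyset}2^{-2n(J+\max S-\min S)}\le|\Lambda|\,2^{-2nJ}\sum_{i\ge0}2^{i-4ni}\le2|\Lambda|\,2^{-2nJ}\lesssim\frac1T .$$

Lemma 3 now gives $\ell\,2^{-Js}\lesssim\operatorname{bias}(h)+T^{-1/2}\operatorname{sd}(h)$ for every surrogate $h$ of $g_s\otimes g_s$. By (15), $\rho\gtrsim T^{-s/(2n)}\ell^{\,1-s/(2n)}$. ∎

### E. Proof of Theorem 5

The proof of Theorem 2(a) applies unchanged and gives the upper bound.

For the lower bound, let $d=N+m$, and take $x_o,x_a,\delta,u_*$ from Appendix B. Choose pairs $q_k=(y_k,v_k)$, $1\le k\le d$, such that the $\psi(q_k)$ form a basis. After a small perturbation, the inputs $v_k$ are distinct interior points of $I^m$.

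For each $k$, form two triples of state–input pairs by shifting the first input coordinate of $q_k$ by $\eta l$. The first triple uses $l\in\{-2,-1,3\}$ and the second uses $l\in\{-3,1,2\}$. Fix $\eta>0$ so small that all these inputs are distinct and interior. Both sets of offsets have sum $0$ and sum of squares $14$. Hence both triples have $\sum\psi=3\psi(q_k)$, and they share the same value of $\sum\psi\psi^\top\succeq3\psi(q_k)\psi(q_k)^\top$.

Choose a smooth $\zeta:I^m\to[0,1]$ that vanishes at $u_*$ and at the inputs of the first triples, and equals one at the inputs of the second triples. Define
$$f(x,u)=x_o+\zeta(u)(x_a-x_o).$$

Let $T\ge3d+1$ and $L=\lfloor T/(3d+1)\rfloor$. Data set $0$ consists of snapshots starting from $L$ unknown pairs $(z_t,u_*)$, from $L$ copies of each first triple, and from copies of $(x_o,u_*)$ as padding. Data set $k$ uses the second triple in place of the first at index $k$.

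All these data sets have the same $M$, which is bounded below by a fixed positive multiple of the identity. Moreover,
$$G_k-G_0=\frac{3L}T\,\delta\,\psi(q_k)^\top M^{-1}.$$
So $M$ is a Lipschitz function of $(G_0,\dots,G_d)$.

No successor state depends on the $z_t$, so every data set can be simulated from the $\tilde z_t$. As in Step 4 of Appendix B, we obtain estimators of the averages of $\varphi^i(z_t)$ and $(\varphi^i\varphi^j)(z_t)$ with error $O(R_f)$. Lemma 2 gives the lower bound.

The necessity arguments in Appendix C, and the lower bound in Appendix D without its logarithm, use only the quantities $\rho_T(\varphi^i)$. This proves the remaining claims. ∎
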